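\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\dvert}{\mathbin{\|}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ula}{\mathrm{ULA}}
\newcommand{\capa}{\mathsf{cap}}

\title{Which $\Phi$-Divergences Contract Along Langevin Samplers?\\
A Two-Point Criterion and the Sharp Rate of the Proximal Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

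\begin{abstract}
Among all $C^2$ functions $\Phi$ with $\Phi''>0$, we determine those for which the Gaussian satisfies a $\Phi$-Sobolev inequality. Up to universal factors, the optimal constant is an explicit infimum $\Gamma_\Phi$ over two-point distributions. This gives a dichotomy. If $\Gamma_\Phi>0$, every log-Sobolev distribution satisfies the inequality. If $\Gamma_\Phi=0$, as for the squared Hellinger, reverse KL, Jensen--Shannon and Jeffreys divergences, it fails for every target whose potential has Hessian bounded above, and for every stationary distribution of the Unadjusted Langevin Algorithm. For arbitrary targets with a density, we give a capacity condition that is sufficient for every $\Phi$, and necessary when $x\Phi''(x)$ is nonincreasing.

We then prove, for every such $\Phi$, that the Proximal Sampler with step size $\eta$ contracts $\Phi$-divergence by $(1+L\eta)^{-2\alpha/L}$ when the target has $\Phi$-Sobolev constant $\alpha$ and its potential has Hessian at most $L$. This factor is attained for every ratio $\alpha/L\in(0,1]$. Without the Hessian bound there may be no contraction at all. Thus the factor $(1+\alpha\eta)^{-2}$ stated by Mitra and Wibisono for general $\Phi$, which is valid when $1/\Phi''$ is concave, can fail outside that class.
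\end{abstract}

\section{Introduction}

A guarantee for sampling from $\nu\propto e^{-f}$ on $\R^d$ pairs an assumption on $\nu$ with a measure of error. The Poincar\'e inequality is paired with chi-squared divergence, and the log-Sobolev inequality (LSI) with KL divergence. Mitra and Wibisono~\cite{MW24} proposed to extend this pairing, for discrete-time samplers, to all $\Phi$-divergences
\[
\sfD_\Phi(\mu\dvert\nu)=\E_\nu[\Phi(g)],\qquad g=\frac{\mathrm d\mu}{\mathrm d\nu},
\]
with $\Phi$ twice differentiable and strictly convex. We determine how far such an extension can go.

Throughout, $\Phi\colon(0,\infty)\to\R$ is $C^2$, with $\Phi''>0$ and $\Phi(1)=0$. Adding a multiple of $x-1$ does not change the divergence, so we take $\Phi'(1)=0$. We set $\Phi(0)=\lim_{x\downarrow0}\Phi(x)\in(0,\infty]$. The divergence is $+\infty$ unless $\mu\ll\nu$.

\begin{definition}
Let $\nu$ have a Lebesgue density. A \emph{test density} for $\nu$ is a locally Lipschitz function $g$ with $\E_\nu[g]=1$ and values in a compact subinterval of $(0,\infty)$. Write
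\[
\sfD_\nu(g)=\E_\nu[\Phi(g)],\qquad \FI_\nu(g)=\E_\nu\big[\Phi''(g)\|\nabla g\|^2\big].
\]
The \emph{$\Phi$-Sobolev constant} $\alpha_\Phi(\nu)$ is the largest $\alpha\ge0$ such that $2\alpha\sfD_\nu(g)\le\FI_\nu(g)$ for all test densities. We say that $\nu$ satisfies a \emph{$\Phi$-Sobolev inequality} if $\alpha_\Phi(\nu)>0$.
\end{definition}

The restriction on the values of $g$ does not affect the constant (Section~\ref{sec:basic}). The LSI is the case $\Phi(x)=x\log x-x+1$.

Call $\Phi$ \emph{admissible} if $1/\Phi''$ is concave. For admissible $\Phi$, the standard Gaussian has constant $1$ and the inequality is stable under convolution~\cite{Cha04}. The analysis of~\cite{MW24} rests on these two facts. It quotes them, as its Lemmas~2 and~3, without the admissibility hypothesis. Its arguments therefore cover KL and chi-squared divergence, but not Hellinger distance or reverse KL divergence. Two questions remain for general $\Phi$. Which distributions satisfy the inequality? When it holds, do the samplers inherit the rate of the Langevin dynamics?

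\subsection{Langevin dynamics}

Along the Langevin dynamics $\mathrm dX_t=-\nabla f(X_t)\D t+\sqrt2\D W_t$, the $\Phi$-divergence to $\nu$ contracts by $e^{-2\alpha_\Phi(\nu)t}$; see~\cite[Corollary~1]{MW24}. Our first two results estimate this constant.

For $0<a<1<b$, consider the random variable with mean one that takes only the values $a$ and $b$. Put
\begin{equation}\label{eq:twopoint}
p=\frac{1-a}{b-a},\qquad B(a,b)=p\,\Phi(b)+(1-p)\Phi(a),\qquad \ell(a,b)=\int_a^b\sqrt{\Phi''(x)}\D x .
\end{equation}
Here $p$ is the probability of the value $b$, and $B(a,b)$ is the $\Phi$-divergence between two Bernoulli distributions. With $h(p)=-p\log p-(1-p)\log(1-p)$, define
\begin{equation}\label{eq:Gamma}
\Gamma_\Phi=\inf_{0<a<1<b}\frac{h(p)\,\ell(a,b)^2}{B(a,b)},
\qquad\qquad \gamma_\Phi=\alpha_\Phi\big(\N(0,1)\big).
\end{equation}
We prove the following theorem in Section~\ref{sec:proof1}.

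\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every $\Phi$,
\[
\Gamma_\Phi/18\le\gamma_\Phi\le C\,\Gamma_\Phi .
\]
Moreover, the following hold in every dimension.
\begin{enumerate}
\item[(a)] If $\nu$ satisfies an LSI with constant $\alpha$, then $\alpha_\Phi(\nu)\ge\alpha\Gamma_\Phi/18$. If $\nu$ is $\alpha$-strongly log-concave, then $\alpha_\Phi(\nu)\ge\alpha\gamma_\Phi$.
\item[(b)] If $\nu\propto e^{-f}$ with $\nabla^2f\preceq LI$, then $\alpha_\Phi(\nu)\le L\gamma_\Phi$.
\end{enumerate}
\end{theorem}

Thus the LSI implies every $\Phi$-Sobolev inequality that any smooth target can satisfy. The condition $\Gamma_\Phi>0$ is also necessary in several other senses, collected in the next corollary. The two samplers in it are recalled below.

\begin{corollary}\label{cor:equiv}
For every $\Phi$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Gamma_\Phi>0$.
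\item[(ii)] Every distribution with a density that satisfies an LSI satisfies a $\Phi$-Sobolev inequality.
\item[(iii)] Some $\nu\propto e^{-f}$ with $\nabla^2f$ bounded above satisfies a $\Phi$-Sobolev inequality.
\item[(iv)] A stationary distribution of the Unadjusted Langevin Algorithm, for some potential and step size, satisfies a $\Phi$-Sobolev inequality.
\item[(v)] $\inf_n\alpha_\Phi(\nu^{\otimes n})>0$ for some $\nu$ with a density on $\R$.
\item[(vi)] For the target $\N(0,1)$, there is $c>0$ such that one step of the Proximal Sampler contracts $\Phi$-divergence to stationarity by $1-c\eta$, for all small $\eta$.
\end{enumerate}
In (vi) one may use the Unadjusted Langevin Algorithm instead.
\end{corollary}

The criterion couples the behavior of $\Phi$ at zero with its behavior at infinity. Reverse KL divergence fails it, and so does its sum with KL divergence. Its sum with chi-squared divergence satisfies it (Appendix~\ref{app:examples}).

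For arbitrary targets, we replace $h$ by a capacity. For $0<m\le\frac12$, let
\[
\capa_\nu(m)=\inf\Big\{\E_\nu\|\nabla u\|^2:\ u\text{ locally Lipschitz},\ \nu(u\ge1)\ge m,\ \nu(u\le0)\ge\tfrac12\Big\}.
\]
With $p_*=\min\{p,1-p\}$, define
\[
\lambda_\nu(q)=\inf_{0<m\le q}\frac{\capa_\nu(m)}{m},\qquad
\beta_\Phi(\nu)=\inf_{0<a<1<b}\frac{p_*\lambda_\nu(p_*)\,\ell(a,b)^2}{B(a,b)} .
\]

\begin{theorem}\label{thm:cap}
Let $\nu$ be any distribution on $\R^d$ with a density.
\begin{enumerate}
\item[(a)] For every $\Phi$, we have $\alpha_\Phi(\nu)\ge\beta_\Phi(\nu)/128$.
\item[(b)] If $x\Phi''(x)$ is nonincreasing, then, up to factors depending only on $\Phi''(\frac12)/\Phi''(2)$,
\[
\alpha_\Phi(\nu)\asymp\beta_\Phi(\nu)\asymp\inf_{0<m\le1/2}\frac{\capa_\nu(m)}{k_\Phi(m)},
\qquad\text{where}\quad
k_\Phi(m)=\sup_{0<a\le1}\frac{\Phi'(1/m)+\Phi(a)}{\ell(a,1/m)^2}.
\]
\end{enumerate}
\end{theorem}

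Part (b) covers the Hellinger, Jeffreys, Jensen--Shannon, reverse KL and reverse chi-squared divergences; Table~\ref{tab} lists $k_\Phi$ for each. It shows, for example, that no density on $\R^d$ satisfies the Hellinger inequality when $d\ge5$, or the reverse KL inequality when $d\ge3$. We prove part (a) in Section~\ref{sec:proof2} and part (b) in Appendix~\ref{app:cap}.

\subsection{Unadjusted Langevin algorithm}

The Unadjusted Langevin Algorithm (ULA) with step size $\eta>0$ is the chain
\[
X_{k+1}=F(X_k)+\sqrt{2\eta}\,Z_k,\qquad F(x)=x-\eta\nabla f(x),
\]
with independent $Z_k\sim\N(0,I)$. Let $\bP_\ula$ be its kernel and $\nu^\eta$ a stationary distribution. We express rates through the contraction coefficient
\[
\varepsilon_\Phi(\bQ,\nu)=\sup_{\mu:\ 0<\sfD_\Phi(\mu\dvert\nu)<\infty}\frac{\sfD_\Phi(\mu\bQ\dvert\nu\bQ)}{\sfD_\Phi(\mu\dvert\nu)} .
\]
If $\nu$ is stationary for $\bQ$, then $\sfD_\Phi(\mu\bQ^k\dvert\nu)\le\varepsilon_\Phi(\bQ,\nu)^k\,\sfD_\Phi(\mu\dvert\nu)$.

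\begin{theorem}\label{thm:ula}
The following hold for every $\Phi$.
\begin{enumerate}
\item[(a)] If $0\prec\alpha I\preceq\nabla^2f\preceq LI$ and $\eta<1/L$, then $\varepsilon_\Phi(\bP_\ula,\nu^\eta)\le(1-\alpha\eta)^{2\gamma_\Phi}$.
\item[(b)] If $\nabla f$ is $L$-Lipschitz and $\nu^\eta$ satisfies an LSI with constant $\alpha$, then
\[
\varepsilon_\Phi(\bP_\ula,\nu^\eta)\le\Big(1+\frac{2\alpha\eta}{(1+\eta L)^2}\Big)^{-\Gamma_\Phi/18}.
\]
\item[(c)] If the half-step distribution $F_\#\nu^\eta*\N(0,\eta I)$ has $\Phi$-Sobolev constant at least $\alpha$, then $\varepsilon_\Phi(\bP_\ula,\nu^\eta)\le2^{-\alpha\eta}$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:ula} in Section~\ref{sec:ula}. Mitra and Wibisono~\cite[Section~5]{MW24} ask which divergences can be controlled by an LSI alone. Part (b), Theorem~\ref{thm:prox}(c) below and Corollary~\ref{cor:equiv} settle this for one-step contraction at a rate proportional to $\eta$. They are exactly the divergences with $\Gamma_\Phi>0$.

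\subsection{Proximal Sampler}

One iteration of the Proximal Sampler~\cite{LST21} has two steps. The forward step draws $Y_k\sim\N(X_k,\eta I)$. The backward step draws $X_{k+1}$ from the density proportional to $\exp(-f(x)-\|x-Y_k\|^2/(2\eta))$. We assume that both steps are exact. The resulting kernel $\bP_\prox$ preserves $\nu$.

\begin{theorem}\label{thm:prox}
The following hold for every $\Phi$ and every $\eta>0$.
\begin{enumerate}
\item[(a)] If $\nabla^2f\preceq LI$ and $\alpha_\Phi(\nu)\ge\alpha$, then
\[
\varepsilon_\Phi(\bP_\prox,\nu)\le(1+L\eta)^{-2\alpha/L}.
\]
\item[(b)] More generally, let $\nabla^2f\preceq LI$, let $M\in(1,\infty]$, and let $\omega\colon(0,\infty)\to(0,\infty)$ be continuous. Suppose that $\FI_\nu(g)\ge\omega(\sfD_\nu(g))$ for all nonconstant test densities $g\le M$. Let $D_k=\sfD_\Phi(\mu\bP_\prox^k\dvert\nu)$, where $\mathrm d\mu/\mathrm d\nu\le M$ and $D_0<\infty$. Whenever $D_k>0$,
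\[
\int_{D_k}^{D_0}\frac{\mathrm dr}{\omega(r)}\ge\frac kL\log(1+L\eta).
\]
\item[(c)] Without any upper bound on the Hessian, $\varepsilon_\Phi(\bP_\prox,\nu)$ is at most $(1+\alpha\eta)^{-\Gamma_\Phi/9}$ if $\nu$ satisfies an LSI with constant $\alpha$, and at most $(1+\alpha\eta)^{-2\gamma_\Phi}$ if $\nu$ is $\alpha$-strongly log-concave.
\end{enumerate}
\end{theorem}

For the Langevin dynamics, the hypothesis of (b) gives the same integral bound with the elapsed time on the right. So one iteration is worth time $L^{-1}\log(1+L\eta)$ of the diffusion, for every inequality of this form. This includes nonlinear inequalities and those that hold only for warm starts. The next theorem shows that this amount of time is optimal and that the Hessian bound cannot be dropped.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] For every $\theta\in(0,1]$ there is a $\Phi$ with $\gamma_\Phi=\theta$ and the following property. For all $L,\eta>0$ and $k\ge1$, the target $\nu=\N(0,1/L)$ has $\alpha_\Phi(\nu)=\theta L$, and
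\[
\varepsilon_\Phi(\bP_\prox^k,\nu)=(1+L\eta)^{-2\theta k}.
\]
If $\eta<1/L$, then also $\varepsilon_\Phi(\bP_\ula^k,\nu^\eta)=(1-L\eta)^{2\theta k}$.
\item[(b)] For $\nu\propto\exp(-x^2/2-x^4)$ on $\R$, there is a $\Phi$ such that $\alpha_\Phi(\nu)>0$, but $\varepsilon_\Phi(\bP_\prox^k,\nu)=1$ for all $\eta>0$ and $k\ge1$.
\end{enumerate}
\end{theorem}

Theorem~2 of~\cite{MW24} states the bound $(1+\alpha_\Phi(\nu)\eta)^{-2k}$ for all $\Phi$ and $\nu$. Since $(1+L\eta)^\theta<1+\theta L\eta$ for $\theta<1$, part (a) contradicts that statement for a Gaussian target. Part (b) shows that no change of constants repairs it. The statement remains correct for admissible $\Phi$.

\subsection{Related work}

Admissible functions are the usual setting for tensorization and for the Bakry--\'Emery method~\cite{LO00,AMTU01,Cha04,BG10}. Raginsky~\cite{Rag16} relates $\Phi$-Sobolev inequalities to contraction coefficients of discrete channels. Klartag and Ordentlich~\cite{KO24} study these coefficients for the heat flow, and use the Gaussian constant when $1/\Phi''$ is concave. Li and Zadik~\cite{LZ26} connect $\Phi$-Sobolev inequalities with limits on Bayesian estimation. We know of no earlier necessary and sufficient condition on a general $\Phi$ for the Gaussian inequality to hold with some positive constant.

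Capacity criteria and dyadic truncation go back to Maz'ya~\cite{Maz11}. Criteria for log-Sobolev and Beckner-type inequalities appear in~\cite{BG99,BR03,BCR06}, and the KL case of Theorem~\ref{thm:cap}(b) is known from that work. Those inequalities are homogeneous in the test function, whereas a general $\Phi$-Sobolev inequality is not. In place of homogeneity we use the classical decomposition of a distribution into two-point distributions with a common mean, familiar from Skorokhod embedding; see~\cite{Pin09}.

For the samplers, we follow the simultaneous heat flow method of~\cite{VW19,CCSW22,MW24}. In Theorem~\ref{thm:prox}(a,b), we replace its convolution lemma by a transport map generated by the heat flow. Such maps were introduced by Kim and Milman~\cite{KM12}, and Klartag and Putterman~\cite{KP23} used them to compare spectra under Gaussian convolution. Theorem~\ref{thm:sharp}(b) is motivated by the ultracontractivity of diffusions with quartic potentials~\cite{KKR93}.

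\paragraph{Organization} Section~\ref{sec:prelim} collects tools that hold for every $\Phi$. Sections~\ref{sec:langevin}, \ref{sec:ula} and~\ref{sec:prox} treat the Langevin dynamics, ULA and the Proximal Sampler. Section~\ref{sec:discussion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $\rho_t=\rho*\N(0,tI)$. The assumption $\nabla^2f\preceq LI$ always includes $f\in C^2(\R^d)$ and $L>0$. Constants implicit in $\lesssim$ and $\asymp$ are universal unless stated otherwise. Set
\[
S(x)=\int_1^x\sqrt{\Phi''(y)}\D y,\qquad\text{so that}\qquad \ell(a,b)=S(b)-S(a),\quad \FI_\nu(g)=\E_\nu\|\nabla S(g)\|^2 .
\]
Write $\Ent(V)=\E[V\log V]-\E[V]\log\E[V]$. An LSI with constant $\alpha$ gives
\begin{equation}\label{eq:lsi}
\Ent_\nu(U^2)\le\frac2\alpha\E_\nu\|\nabla U\|^2,\qquad \mathrm{Var}_\nu(U)\le\frac1\alpha\E_\nu\|\nabla U\|^2 .
\end{equation}
If in addition $T$ is $K$-Lipschitz, then $(T_\#\nu)_t$ satisfies an LSI with constant $(K^2/\alpha+t)^{-1}$~\cite{Cha04}.

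\subsection{Properties of $\Phi$-Sobolev inequalities}\label{sec:basic}

Let $g\ge0$ be any nonconstant density. For small $s>0$, choose $0<a<1<b$ with $\E(a-g)_+=\E(g-b)_+=s$. The \emph{clipped density} $\min\{\max\{g,a\},b\}$ has mean one. Clipping does not increase $\sfD_\nu$ or $\FI_\nu$. As $s\downarrow0$, the clipped densities converge to $g$ in $L^1$, and their divergences increase to $\sfD_\nu(g)$. Hence the $\Phi$-Sobolev inequality extends to all locally Lipschitz densities.

\begin{lemma}\label{lem:basic}
For distributions with densities, the following hold.
\begin{enumerate}
\item[(a)] To compute $\alpha_\Phi(\nu)$, it suffices to use smooth test densities that are constant outside a compact set.
\item[(b)] If $T$ is $K$-Lipschitz and $g$ is a test density for $T_\#\nu$, then $\sfD_\nu(g\circ T)=\sfD_{T_\#\nu}(g)$ and $\FI_\nu(g\circ T)\le K^2\,\FI_{T_\#\nu}(g)$. In particular, $\alpha_\Phi(T_\#\nu)\ge\alpha_\Phi(\nu)/K^2$.
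\item[(c)] If $\nu^{(n)}\to\nu$ weakly, then $\alpha_\Phi(\nu)\ge\limsup_n\alpha_\Phi(\nu^{(n)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), suppose $\FI_\nu(g)<\infty$. Replace $g$ by $1+\chi_R(g-1)$, where $\chi_R$ is a cutoff at radius $R$ with gradient $O(1/R)$. Then mollify and divide by the mean. The values stay in a compact subinterval of $(0,\infty)$, and the functions and their gradients converge in $L^2(\nu)$. Both functionals therefore converge. Part (b) is the chain rule. For (c), take $g$ as in (a), apply the inequality for $\nu^{(n)}$ to $g/\E_{\nu^{(n)}}[g]$, and pass to the limit.
\end{proof}

The next lemma is our substitute for stability under convolution.

\begin{lemma}\label{lem:transport}
If $\nu\propto e^{-f}$ and $\nabla^2f\preceq LI$, then $\nu_t$ is the image of $\nu$ under a $\sqrt{1+Lt}$-Lipschitz map.
\end{lemma}

\begin{proof}
The function $V=L\|x\|^2/2-f$ is convex. Completing the square gives, with $Z\sim\N(0,I)$,
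\[
\nu_t(y)\propto\exp\Big(-\frac{L\|y\|^2}{2(1+Lt)}\Big)\,\E\exp V\Big(\frac{y}{1+Lt}+\sqrt{\frac t{1+Lt}}\,Z\Big).
\]
The expectation is log-convex in $y$. Thus $f_t=-\log\nu_t$ satisfies $\nabla^2f_t\preceq\frac L{1+Lt}I$. Also $f_t\to f_0$ pointwise as $t\downarrow0$. When convex functions converge pointwise to a differentiable limit, their gradients converge locally uniformly. So the field $v_t=\frac12\nabla f_t$ is continuous on $[0,\infty)\times\R^d$. It is smooth for $t>0$, and
\[
\langle v_t(x)-v_t(y),x-y\rangle\le\frac{L}{2(1+Lt)}\|x-y\|^2 .
\]
By Peano's theorem and Gr\"onwall's lemma, the equation $\dot x=v_t(x)$ has unique global solutions forward in time. Its flow $T_{s,t}$ is $\sqrt{(1+Lt)/(1+Ls)}$-Lipschitz.

The heat equation reads $\partial_t\nu_t+\nabla\cdot(\nu_tv_t)=0$. For $s>0$, the map $T_{s,t}$ is smooth and injective, and $\nu_t(T_{s,t}x)\det\nabla T_{s,t}(x)=\nu_s(x)$. Hence $(T_{s,t})_\#\nu_s$ is the restriction of $\nu_t$ to the image of $T_{s,t}$. It has mass one, so it equals $\nu_t$. Finally, as $s\downarrow0$, we have $\nu_s\to\nu$ in total variation and $\|T_{s,t}x-T_{0,t}x\|\le\sqrt{1+Lt}\,\|x-T_{0,s}x\|\to0$. Therefore $(T_{0,t})_\#\nu=\nu_t$.
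\end{proof}

\subsection{Strong data processing inequalities}

Let $X\sim\rho$ be arbitrary, let $W$ be an independent Brownian motion, and put $Y_t=X+W_t$. Fix $\tau>0$. The \emph{forward channel} maps $X$ to $Y_\tau$ and has reference input $\rho$. The \emph{backward channel} is the conditional law of $X$ given $Y_\tau$ and has reference input $\rho_\tau$. The following is the heat flow argument of~\cite{CCSW22,MW24}, in the form we need.

\begin{lemma}\label{lem:sdpi}
Let $c\ge0$ be continuous on $[0,\tau]$, and let $\omega,M$ be as in Theorem~\ref{thm:prox}(b). Suppose that $\FI_{\rho_t}(g)\ge c(t)\,\omega(\sfD_{\rho_t}(g))$ for $0<t<\tau$ and all nonconstant test densities $g\le M$. For either channel, and any input with relative density at most $M$, the input and output divergences satisfy
\[
\int_{D_{\rm out}}^{D_{\rm in}}\frac{\mathrm dr}{\omega(r)}\ge\frac12\int_0^\tau c(t)\D t
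\qquad\text{whenever }0<D_{\rm out}\le D_{\rm in}<\infty .
\]
In particular, if $\alpha_\Phi(\rho_t)\ge c(t)$, then both channels have contraction coefficient at most $\exp(-\int_0^\tau c)$.
\end{lemma}

\begin{proof}
First let the input density $g$ take values in a compact subinterval of $(0,\infty)$. For the forward channel, set $g_t=(g\rho)_t/\rho_t$. The numerator and denominator solve the heat equation, so
\[
\big(\partial_t-\tfrac12\Delta\big)\big[\rho_t\Phi(g_t)\big]=-\tfrac12\rho_t\Phi''(g_t)\|\nabla g_t\|^2 .
\]
Integrate against cutoffs increasing to $1$ whose Laplacians tend to zero uniformly. Since $\Phi(g_t)$ is bounded, this gives $\frac{\mathrm d}{\mathrm dt}\sfD_{\rho_t}(g_t)=-\frac12\FI_{\rho_t}(g_t)$ in integrated form on $(0,\tau)$.

For the backward channel, set $g_t(y)=\E[g(y+W_{\tau-t})]$. The output density is $g_0$, and $g_t(Y_t)$ is a bounded martingale. It\^o's formula gives $\frac{\mathrm d}{\mathrm dt}\sfD_{\rho_t}(g_t)=\frac12\FI_{\rho_t}(g_t)$.

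In both cases $g_t$ is a test density bounded by $M$ for $0<t<\tau$. By data processing, its divergence lies in $[D_{\rm out},D_{\rm in}]$. Divide by $\omega(\sfD_{\rho_t}(g_t))$ and integrate to obtain the claim.

For a general input, apply this to its clipped densities. Their input divergences are at most $D_{\rm in}$. Their outputs converge in $L^1$, so by Fatou's lemma the lower limit of their output divergences is at least $D_{\rm out}$. The last assertion is the case $\omega(r)=2r$, $M=\infty$.
\end{proof}

\section{Convergence Along Langevin Dynamics}\label{sec:langevin}

\subsection{Proof outline}

We write the law of a test density as a mixture of two-point laws, each with mean one. The divergence is linear in this law, so it is an average of the quantities $B(a,b)$. The Fisher information is the ordinary Dirichlet energy of $S(g)$. We bound this energy below by a corresponding average of $\ell(a,b)^2$, with weights that do not depend on $\Phi$. The decomposition is as follows.

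\begin{lemma}\label{lem:decomp}
Let $g$ be a test density with $s_0=\E(g-1)_+>0$. There are a nonincreasing function $a\colon(0,s_0)\to(0,1)$ and a nondecreasing function $b\colon(0,s_0)\to(1,\infty)$, both bounded away from $0$ and $\infty$, such that for all Borel $\varphi\ge0$,
\begin{equation}\label{eq:decomp}
\E[\varphi(g)]=\varphi(1)\,\nu(g=1)+\int_0^{s_0}\Big(\frac{\varphi(b(s))}{b(s)-1}+\frac{\varphi(a(s))}{1-a(s)}\Big)\D s .
\end{equation}
Thus, apart from an atom at $1$, the law of $g$ is a mixture of the mean-one laws on $\{a(s),b(s)\}$. The mixing measure is $\pi(\mathrm ds)=\big(\frac1{b(s)-1}+\frac1{1-a(s)}\big)\mathrm ds$, and it has mass at most one.
\end{lemma}

\begin{proof}
Weight the law of $g$ by $(x-1)_+$ and by $(1-x)_+$. Both measures have mass $s_0$, because $\E[g]=1$. Let $b$ be the increasing quantile function of the first, and $a$ the decreasing quantile function of the second.
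\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

\begin{lemma}\label{lem:twopoint}
If $U$ equals $x$ with probability $p$ and $y$ with probability $1-p$, then
\[
h(p)(x-y)^2\le2\,\Ent(U^2)+5\,\E[U^2].
\]
\end{lemma}

\begin{proof}
By symmetry, assume $p\le\frac12$. Use the entropy inequality $\E[U^2\psi]\le\Ent(U^2)+\E[U^2]\log\E[e^\psi]$, with $\psi=\log(1/p)$ on the first outcome and $\psi=0$ on the second. It gives $p\log(1/p)\,x^2\le\Ent(U^2)+(\log2)\E[U^2]$. Also $h(p)\le p\log(1/p)+p$ and $h(p)\le2(\log2)(1-p)$. Hence
\[
h(p)(x^2+y^2)\le\Ent(U^2)+3(\log2)\E[U^2].
\]
Now use $(x-y)^2\le2(x^2+y^2)$ and $6\log2<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Log-Sobolev targets.} Let $U=S(g)-\E_\nu[S(g)]$. The functional
\[
\Ent(U^2)=\inf_{c>0}\E\big[U^2\log(U^2/c)-U^2+c\big]
\]
is nonnegative and concave in the law of $U$. Lemmas~\ref{lem:decomp} and~\ref{lem:twopoint}, followed by~\eqref{eq:lsi}, give
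\[
\Gamma_\Phi\sfD_\nu(g)=\Gamma_\Phi\int B(a,b)\D\pi\le\int h(p)\ell(a,b)^2\D\pi
\le2\,\Ent_\nu(U^2)+5\,\E_\nu[U^2]\le\frac9\alpha\FI_\nu(g).
\]
So $\alpha_\Phi(\nu)\ge\alpha\Gamma_\Phi/18$. In particular, $\gamma_\Phi\ge\Gamma_\Phi/18$.

\emph{Upper bound on $\gamma_\Phi$.} Fix $a<1<b$, first with $p\le\frac12$. Let $Q$ be the standard Gaussian tail function. Choose $r\ge0$ with $Q(r)=p$, and put $\delta=1/(1+r)$. Define $g_z$ on $\R$ by
\[
S(g_z(x))=S(a)+\ell(a,b)\min\{1,(x-z)_+/\delta\}.
\]
The step function equal to $a$ below $r$ and $b$ above $r$ has mean one. It lies between $g_r$ and $g_{r-\delta}$. Hence some $z\in[r-\delta,r]$ makes $g_z$ a test density.

Since $Q(x)\asymp e^{-x^2/2}/(2+x)$ for $x\ge-1$, we have $Q(r\pm\delta)\asymp p$ and $(1+r)^2\asymp\log(1/p)$. Therefore
\begin{align*}
\sfD_{\N(0,1)}(g_z)&\ge Q(r+\delta)\Phi(b)+Q(1)\Phi(a)\gtrsim B(a,b),\\
\FI_{\N(0,1)}(g_z)&\le\ell(a,b)^2\delta^{-2}Q(r-\delta)\lesssim h(p)\ell(a,b)^2 .
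\end{align*}
If $p>\frac12$, exchange the roles of $(b,p)$ and $(a,1-p)$, using a decreasing ramp. Taking the infimum gives $\gamma_\Phi\le C\Gamma_\Phi$.

\emph{Strongly log-concave targets.} We use Ehrhard's rearrangement inequality~\cite{Ehr84}: for a Lipschitz function $u$ on Gaussian space $\R^d$, the nondecreasing function on the Gaussian line with the same law is Lipschitz and has no larger Dirichlet energy. Applied to $u=S(g)$, with $g$ as in Lemma~\ref{lem:basic}(a), it gives $\alpha_\Phi(\N(0,I))\ge\gamma_\Phi$. Projection onto a coordinate gives equality. By Caffarelli's theorem~\cite{Caf00}, an $\alpha$-strongly log-concave distribution is an $\alpha^{-1/2}$-Lipschitz image of $\N(0,I)$. Lemma~\ref{lem:basic}(b) completes (a).

\emph{Hessian bounded above.} Let $X\sim\nu$. By Lemma~\ref{lem:transport}, the law of $(X+W_t)/\sqrt{1+Lt}$ is a $1$-Lipschitz image of $\nu$. It converges weakly to $\N(0,I/L)$ as $t\to\infty$. Lemma~\ref{lem:basic} gives $\alpha_\Phi(\nu)\le\alpha_\Phi(\N(0,I/L))=L\gamma_\Phi$.
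\end{proof}

\subsection{Proof of Theorem~\ref{thm:cap}(a)}\label{sec:proof2}

Here we use that the intervals $[a(s),b(s)]$ of Lemma~\ref{lem:decomp} are nested.

\begin{proof}
Let $g$ be a test density with $\sfD_\nu(g)>0$. Put $u=S(g)$, and let $u_0$ be a median of $u$. The intervals
\[
J_j=\{s:2^j<\ell(a(s),b(s))\le2^{j+1}\},\qquad j\in\mathbb Z,
\]
partition $(0,s_0)$. Let $D_j$ be the contribution of $J_j$ to~\eqref{eq:decomp} with $\varphi=\Phi$. Then $\sum_jD_j=\sfD_\nu(g)$.

Fix $j$ with $|J_j|>0$. Let $a=\inf_{J_j}a(s)$ and $b=\sup_{J_j}b(s)$, and define $p$ by~\eqref{eq:twopoint}. By nesting, $\ell(a,b)\le2^{j+1}$. Put
\[
\sigma=|J_j|\Big(\frac1{b-1}+\frac1{1-a}\Big)\le\pi(J_j)\le1 .
\]
By convexity, $\Phi(x)/|x-1|$ increases as $x$ moves away from $1$ on either side. So $D_j\le\sigma B(a,b)$.

Next let $a'=\sup_{J_j}a(s)$ and $b'=\inf_{J_j}b(s)$. By nesting, $S(b')-S(a')\ge2^j$. By~\eqref{eq:decomp},
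\[
\nu(g\ge b')\ge\frac{|J_j|}{b-1}=\sigma p,\qquad \nu(g\le a')\ge\frac{|J_j|}{1-a}=\sigma(1-p).
\]
One of $S(b')-u_0$ and $u_0-S(a')$ is at least $2^{j-1}$. For one choice of sign, the function
\[
\min\big\{1,\big(\pm2^{2-j}(u-u_0)-1\big)_+\big\}
\]
therefore equals $1$ on a set of measure at least $\sigma p_*$. It vanishes on a set of measure at least $\frac12$. Consequently,
\[
\int_{\{2^{j-2}<|u-u_0|<2^{j-1}\}}\|\nabla u\|^2\D\nu
\ge4^{j-2}\capa_\nu(\sigma p_*)
\ge\frac{\sigma p_*\lambda_\nu(p_*)\ell(a,b)^2}{64}
\ge\frac{\beta_\Phi(\nu)}{64}D_j .
\]
The regions of integration are disjoint. Summing over $j$ gives $\FI_\nu(g)\ge\beta_\Phi(\nu)\sfD_\nu(g)/64$.
\end{proof}

\section{Convergence Along ULA}\label{sec:ula}

A ULA step applies $F$ and then the forward channel of duration $2\eta$, with reference input $\rho=F_\#\nu^\eta$. Applying $F$ cannot increase the divergence. By Lemma~\ref{lem:sdpi}, it remains to bound $\alpha_\Phi(\rho_t)$.

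\begin{proof}[Proof of Theorem~\ref{thm:ula}]
(a) The map $F$ is $K$-Lipschitz with $K=1-\alpha\eta\in(0,1)$. By synchronous coupling, the chain started at $0$ converges weakly to $\nu^\eta$. Put $v=2\eta K^2/(1-K^2)$. The vector $F(X_k)+\sqrt t\,Z$ is a $\sqrt{v+t}$-Lipschitz function of the standard Gaussian vector $(Z_0,\dots,Z_{k-1},Z)$. Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:basic}(b,c) give $\alpha_\Phi(\rho_t)\ge\gamma_\Phi/(v+t)$. The contraction coefficient is thus at most $(1+2\eta/v)^{-\gamma_\Phi}=K^{2\gamma_\Phi}$.

(b) Put $v=(1+\eta L)^2/\alpha$. Then $\rho_t$ satisfies an LSI with constant $1/(v+t)$. Theorem~\ref{thm:main}(a) gives $\alpha_\Phi(\rho_t)\ge\Gamma_\Phi/(18(v+t))$. Integrate over $[0,2\eta]$.

(c) The function $\log\rho_\eta(x)+\|x\|^2/(2\eta)$ is a log-Laplace transform, hence convex. So Lemma~\ref{lem:transport} applies to $\rho_\eta$ with $L=1/\eta$, and $\alpha_\Phi(\rho_{\eta+t})\ge\alpha/(1+t/\eta)$. Use data processing for the first half of the noise and Lemma~\ref{lem:sdpi} for the second. The exponent is $\int_0^\eta\alpha/(1+t/\eta)\D t=\alpha\eta\log2$.
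\end{proof}

\section{Convergence Along Proximal Sampler}\label{sec:prox}

\subsection{Forward and backward steps}

The two steps of the sampler are the two channels of Lemma~\ref{lem:sdpi}, with $\rho=\nu$ and $\tau=\eta$. Each acts on relative densities by conditional expectation, so each preserves the bound $g\le M$.

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
Under the hypothesis of (b), Lemmas~\ref{lem:basic}(b) and~\ref{lem:transport} give
\[
\FI_{\nu_t}(g)\ge\frac{\omega(\sfD_{\nu_t}(g))}{1+Lt}
\]
for all nonconstant test densities $g\le M$. By Lemma~\ref{lem:sdpi}, each of the $2k$ half-iterations contributes at least $\frac1{2L}\log(1+L\eta)$ to $\int\mathrm dr/\omega(r)$. This proves (b). Part (a) is the case $\omega(r)=2\alpha r$, $M=\infty$.

For (c), the distribution $\nu_t$ satisfies an LSI, or is strongly log-concave, with constant $\alpha/(1+\alpha t)$. Apply Theorem~\ref{thm:main}(a), and then Lemma~\ref{lem:sdpi} to both steps.
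\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}(a)}

\begin{proof}
For $\theta=1$, take KL divergence. For $\theta<1$, put $A=2/(1-\theta)$ and define $\Phi$ by
\[
\Phi''(x)=\frac{w(\log x)}x,\qquad
w(H)=\begin{cases}1,&H\le A,\\ (H/A)^{\theta-1},&H>A.\end{cases}
\]

We first show that $\gamma_\Phi\ge\theta$. Given a test density $g$ for $\N(0,1)$, let $G=g\,w(\log g)$. Since $-1\le w'/w\le0$, we have $|G'|^2/G\le\Phi''(g)|g'|^2$ almost everywhere. Also $\E[G]\le1$. The Gaussian LSI gives
\[
\FI_{\N(0,1)}(g)\ge2\,\Ent(G)\ge2\,\E[G\log G]=2\,\E[G\log G-g+1].
\]
We claim that $G\log G-g+1\ge\theta\Phi(g)$ pointwise. Put $H=\log g$. If $H\le A$, the left side equals $\Phi(g)\ge0$. If $H>A$, integration gives $\theta\Phi'(g)=Hw(H)-2$. Using $w\log w\ge-1$, we get
\[
G\log G-g+1\ge g\big(Hw(H)-2\big)=\theta g\Phi'(g)\ge\theta\Phi(g).
\]
This proves the claim, so $\gamma_\Phi\ge\theta$.

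We next bound the contraction coefficients from below. For each $\theta\in(0,1]$, we have $\Phi(0)=1$ and $\Phi(x)\sim c_\theta\,x(\log x)^\theta$ as $x\to\infty$, with $c_\theta>0$. Let $g$ be the density of $\N(m,1)$ relative to $\N(0,1)$. Under $\N(m,1)$, the variable $\log g$ has the law of $m^2/2+mZ$. The region $g\le1$ contributes at most $1$ to the divergence. On its complement, integrate $\Phi(g)/g$ against $\N(m,1)$ and use dominated convergence. This yields
\[
\sfD_\Phi\big(\N(m,1)\dvert\N(0,1)\big)\sim c_\theta(m^2/2)^\theta\qquad(m\to\infty).
\]
For $\nu=\N(0,1/L)$, each sampler has a Gaussian stationary distribution and maps its translates to translates. The Proximal Sampler multiplies the shift by $(1+L\eta)^{-1}$, and ULA multiplies it by $1-L\eta$. Letting the shift tend to infinity gives
\[
\varepsilon_\Phi(\bP_\prox^k,\nu)\ge(1+L\eta)^{-2\theta k},\qquad
\varepsilon_\Phi(\bP_\ula^k,\nu^\eta)\ge(1-L\eta)^{2\theta k}.
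\]
By scaling, $\alpha_\Phi(\nu)=L\gamma_\Phi$. Theorems~\ref{thm:prox}(a) and~\ref{thm:ula}(a) give the same expressions as upper bounds, with $\gamma_\Phi\ge\theta$ in place of $\theta$. Hence $\gamma_\Phi=\theta$, and both bounds are equalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}

\begin{lemma}\label{lem:escape}
Suppose that $\Phi'(\infty)<\infty$ and that $\nu$ has a positive density on $\R$. Then $\varepsilon_\Phi(\bP_\prox^k,\nu)=1$ for all $\eta>0$ and $k\ge1$.
\end{lemma}

\begin{proof}
Let $\xi_n$ be $\nu$ conditioned on $[n,\infty)$, and put $\mu_n=(\nu+\xi_n)/2$. For $x\ge\frac12$ we have $\Phi(x)\le\Phi(\frac12)+\Phi'(\infty)(x-\frac12)$. So
\[
0<\sfD_\Phi(\mu_n\dvert\nu)\le D_*\coloneqq\Phi(\tfrac12)+\tfrac12\Phi'(\infty).
\]
The backward step from $y$ is the tilt by $e^{xy/\eta}$ of a fixed measure with full support. It therefore tends to $+\infty$ in probability as $y\to+\infty$. By induction on $k$, so does $\xi_n\bP_\prox^k$ as $n\to\infty$. Choose half-lines $A_n$ with $\nu(A_n)\to0$ and $\xi_n\bP_\prox^k(A_n)\to1$. The divergence between $\mu_n\bP_\prox^k$ and $\nu$ on the partition $\{A_n,A_n^c\}$ tends to $D_*$. Data processing completes the proof.
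\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $f(x)=x^2/2+x^4$, and define $\Phi$ by
\[
\Phi''(x)=\frac1{x\max\{1,\log x\}^{3/2}} .
\]
Then $\Phi(0)=1$ and $\Phi'(\infty)=3$, so Lemma~\ref{lem:escape} applies. By Theorem~\ref{thm:cap}(a), it remains to show that $\beta_\Phi(\nu)>0$.

For $m\le\frac12$, choose $r$ with $\nu(|x|>r)=m/2$. Then $r$ is bounded away from zero, $m\asymp r^{-3}e^{-f(r)}$, and $r^4\asymp\log(1/m)$. Any function $u$ in the definition of $\capa_\nu(m)$ takes a value at least $1$ and a value at most $0$ on $[-r,r]$. By Cauchy--Schwarz,
\[
\capa_\nu(m)\ge\Big(\int_{-r}^r\frac{\mathrm dx}{\nu(x)}\Big)^{-1}\asymp r^3e^{-f(r)}\asymp m\log^{3/2}(1/m).
\]
Thus $\lambda_\nu(p_*)\gtrsim\log^{3/2}(1/p_*)$.

Now let $g$ be the mean-one variable with values $a,b$. We have $\Phi(x)\lesssim(\sqrt x-1)^2$ on $(0,\infty)$. Hence
\[
B(a,b)\lesssim2\big(1-\E\sqrt g\big)\le2\,\mathrm{Var}(\sqrt g)\le2p_*(\sqrt b-\sqrt a)^2 .
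\]
Since $b\le1/p\le1/p_*$, we also have $\ell(a,b)^2\gtrsim(\sqrt b-\sqrt a)^2\log^{-3/2}(1/p_*)$. These three estimates give $\beta_\Phi(\nu)\gtrsim1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For smooth targets, the number $\Gamma_\Phi$ decides whether a $\Phi$-Sobolev inequality is available at all. When it is, the LSI suffices, and Theorem~\ref{thm:prox}(a) gives the optimal conversion of the $\Phi$-Sobolev constant into a rate for the Proximal Sampler, uniformly over $\Phi$.

Three questions remain. First, Theorem~\ref{thm:ula}(c) assumes the inequality for the half-step distribution. We do not know whether assuming it for $\nu^\eta$ itself, as in~\cite[Theorem~1]{MW24}, suffices for every $\Phi$. Second, we prove necessity of the capacity condition for arbitrary targets only when $x\Phi''(x)$ is nonincreasing. Third, Corollary~\ref{cor:equiv} concerns contraction without a prefactor. Lemma~\ref{lem:escape} rules out even a uniform prefactor for the Proximal Sampler when $\Phi'(\infty)<\infty$, which includes Hellinger distance and reverse KL divergence. We do not treat this weaker form of convergence for other functions with $\Gamma_\Phi=0$.

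\appendix

\section{Examples of $\Phi$-divergences}\label{app:examples}

In every row of Table~\ref{tab}, the function $x\Phi''(x)$ is nonincreasing. By Theorem~\ref{thm:cap}(b), $\nu$ satisfies the corresponding inequality if and only if $\capa_\nu\ge c\,k_\Phi$ for some $c>0$. In this appendix, implicit constants may depend on $\Phi$ and $\nu$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\textbf{Divergence}&$\Phi''(x)$, up to a factor&\textbf{Order of} $k_\Phi(m)$&\textbf{Impossible for}\\\hline
KL&$1/x$&$m\log(1/m)$&--\\
power, $0<r<1$&$x^{r-2}$&$m^r$&$d>2/(1-r)$\\
squared Hellinger&$x^{-3/2}$&$\sqrt m$&$d\ge5$\\
Jeffreys&$1/x+1/x^2$&$\sqrt m$&$d\ge5$\\
Jensen--Shannon&$1/(x(1+x))$&$1/\log^2(1/m)$&$d\ge3$\\
reverse KL&$1/x^2$&$1/\log(1/m)$&$d\ge3$\\
reverse chi-squared&$1/x^3$&$1$&$d\ge3$
\end{tabular}
\caption{Capacity needed for each $\Phi$-Sobolev inequality, and dimensions in which it fails for every density.}\label{tab}
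\end{table}

To check the third column, put $t=1/m$ and $y=\log(1/a)$. For the Jeffreys divergence,
\[
k_\Phi(m)\asymp\sup_{y\ge0}\frac{\log t+y}{(\sqrt t+y)^2},
\qquad\text{and for reverse KL,}\qquad
k_\Phi(m)\asymp\sup_{y\ge0}\frac{1+y}{(\log t+y)^2}.
\]
For reverse chi-squared, $\Phi'(t)\asymp S(t)\asymp1$ and $\Phi(a)\lesssim S(a)^2$. In the other rows $\Phi(0)<\infty$, so $k_\Phi(m)\asymp\Phi'(t)/S(t)^2$.

For the last column, take a Lebesgue point at which the density of $\nu$ is positive. A small ball of radius $\delta$ around it has mass $m\asymp\delta^d$. A cutoff between radii $\delta$ and $2\delta$ gives $\capa_\nu(m)\lesssim\delta^{d-2}\asymp m^{1-2/d}$. This is $o(k_\Phi(m))$ in the stated dimensions. In particular, the Gaussian fails the inequality there. By Theorem~\ref{thm:main}(a), $\Gamma_\Phi=0$ in every row except the first.

Finally, consider the sum of chi-squared and reverse KL divergence, for which $\Phi''=2+x^{-2}$. For the two-point variable $g$, we have $\E[-\log g]\le\mathrm{Cov}(g,\log g)$, because $\E[g\log g]\ge0$. Also $\ell(a,b)\ge\max\{b-a,\log(b/a)\}$. Therefore
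\[
B(a,b)\le p(1-p)\big[(b-a)^2+(b-a)\log(b/a)\big]\le2h(p)\ell(a,b)^2 ,
\]
and $\Gamma_\Phi\ge\frac12$.

\section{Proof of Corollary~\ref{cor:equiv}}

\begin{proof}
Theorem~\ref{thm:main}(a) shows that (i) implies (ii). Applied to Gaussians, it also gives (iii), (iv) and (v). Theorems~\ref{thm:ula}(a) and~\ref{thm:prox}(c) give both versions of (vi). Conversely, we show that each of (ii)--(vi) implies $\gamma_\Phi>0$, which is equivalent to (i).

For (ii) this is immediate, and for (iii) it is Theorem~\ref{thm:main}(b). A stationary distribution of ULA is a convolution with $\N(0,2\eta I)$. Its potential has Hessian at most $I/(2\eta)$, so (iv) implies (iii).

Assume (v). Expanding the inequality around $g=1$ gives a Poincar\'e inequality, so $\nu$ has finite variance. This variance is positive because $\nu$ has a density. The centered sum of $n$ coordinates divided by $\sqrt n$ is $1$-Lipschitz. The central limit theorem and Lemma~\ref{lem:basic}(b,c) give $\gamma_\Phi>0$.

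Assume (vi), and let $P_t$ be the Ornstein--Uhlenbeck semigroup. The Proximal Sampler equals $P_t$ with $t=\log(1+\eta)$. After rescaling space, ULA equals $P_t$ with $t=-\log(1-\eta)$. For $g$ as in Lemma~\ref{lem:basic}(a), the derivative of $\sfD_{\N(0,1)}(P_tg)$ at $t=0$ is $-\FI_{\N(0,1)}(g)$. Letting $\eta\downarrow0$ gives $\gamma_\Phi\ge c/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cap}(b)}\label{app:cap}

Rescale $\Phi$ so that $\Phi''(1)=1$. Implicit constants now depend only on $\Phi''(\frac12)/\Phi''(2)$, so $\Phi''\asymp1$ on $[\frac12,2]$. Write $\alpha=\alpha_\Phi(\nu)$, $\beta=\beta_\Phi(\nu)$ and $\kappa=\inf_m\capa_\nu(m)/k_\Phi(m)$. Part (a) gives $\beta\lesssim\alpha$. We prove $\kappa\lesssim\beta$ and $\alpha\lesssim\kappa$.

We use three consequences of the hypothesis. First, $\Phi''$ is nonincreasing. So $\Phi'$ is concave, and $\Phi'(t)/S(t)$ is nonincreasing for $t>1$, since it is the average of $\sqrt{\Phi''}$ over $[1,t]$ with respect to $\mathrm dS$. Second, $(x-a)\sqrt{\Phi''(x)}\le\ell(a,x)$ for $x>a$, and so
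\begin{equation}\label{eq:green}
B(a,b)=\int_a^b\min\{(1-p)(x-a),\,p(b-x)\}\,\Phi''(x)\D x\le\tfrac12(1-p)\ell(a,b)^2 .
\end{equation}
Third, let $a\le1$ and $2\le b\le c$. Comparing $x\Phi''(x)$ with $b\Phi''(b)$ on each side of $b$ gives
\begin{equation}\label{eq:growth}
\ell(a,c)^2\le\Big(\frac{\sqrt c-\sqrt a}{\sqrt b-\sqrt a}\Big)^2\ell(a,b)^2\le\frac{12c}b\,\ell(a,b)^2 .
\end{equation}

\begin{proof}[Proof that $\kappa\lesssim\beta$]
It suffices to show, for $a<1<b$ and $m\le p_*$, that
\begin{equation}\label{eq:goal}
\frac{m\,B(a,b)}{p_*\,\ell(a,b)^2}\lesssim k_\Phi(m).
\end{equation}
By~\eqref{eq:growth}, $k_\Phi(m)\ge\Phi'(2)/S(1/m)^2\gtrsim m$. So~\eqref{eq:goal} holds whenever $B(a,b)\lesssim p_*\ell(a,b)^2$. For $p\ge\frac14$, this bound follows from~\eqref{eq:green}. If $p<\frac14$ and $b\le2$, then $1-a=p(b-a)<\frac12$, and it follows from $\Phi''\asymp1$ on $[a,b]$.

There remains the case $p<\frac14$, $b>2$. Here $p_*=p$ and $b\le1/m$, so~\eqref{eq:growth} gives
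\[
k_\Phi(m)\gtrsim\frac{mb\,(\Phi'(b)+\Phi(a))}{\ell(a,b)^2}.
\]
Since $1-a\le pb$, we have $B(a,b)/p\le b\Phi'(b)+b\Phi(a)/(1-a)$. The ratio $\Phi(a)/(1-a)$ is at most $2\Phi(a)$ if $a\le\frac12$. Otherwise it is $\lesssim1\lesssim\Phi'(b)$. This proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof that $\alpha\lesssim\kappa$]
Let $v$ be locally Lipschitz with values in $[0,1]$, with $\nu(v=0)\ge\frac12$ and $\nu(v=1)>0$. For each $a\in(0,1)$, continuity gives a $c>1$ such that
\begin{equation}\label{eq:test}
g=S^{-1}\big((1-v)S(a)+vS(c)\big)
\end{equation}
has mean one. Then $c\le1/\nu(v=1)$ and $\FI_\nu(g)=\ell(a,c)^2\,\E_\nu\|\nabla v\|^2$.

Let $u$ be a function in the definition of $\capa_\nu(m)$, truncated to $[0,1]$, and put $\mathcal E=\E_\nu\|\nabla u\|^2$. Taking $v=u$ in~\eqref{eq:test} gives $\sfD_\nu(g)\ge\Phi(a)/2$. Hence
\begin{equation}\label{eq:lower}
\alpha\,\Phi(a)\le\ell(a,1/m)^2\,\mathcal E .
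\end{equation}

It remains to treat the term $\Phi'(1/m)$ in $k_\Phi$. For $t\ge2$, let $q(t)=\Phi'(t)/S(t)^2$. Both $q$ and $qS$ are nonincreasing. For $j\ge0$, put $t_j=1/\nu(u\ge2^{-j})$. This is a nonincreasing sequence in $[2,1/m]$. Choose $j$ to maximize $4^{-j}q(t_j)$, and write $t=t_{j+1}$. Then $q(t)\le4q(t_j)$ and $q(t)S(t)\ge q(t_j)S(t_j)$, so $S(t_j)\le4S(t)$.

Use~\eqref{eq:test} with $a=\frac12$ and $v=\min\{1,(2^{j+1}u-1)_+\}$. Then $c\le t_j$, and $|S(\frac12)|\lesssim S(2)$. Therefore
\[
\FI_\nu(g)\lesssim4^jS(t)^2\,\mathcal E .
\]
Outside the set $\{u\ge2^{-j-1}\}$, which has measure $1/t$, we have $g=\frac12$. The mean of $g$ on this set is thus $(t+1)/2$. Jensen's inequality and the concavity of $\Phi'$ give
\[
\sfD_\nu(g)\ge\frac1t\,\Phi\Big(\frac{t+1}2\Big)\ge\frac{t-1}{8t}\,\Phi'(t)\ge\frac{\Phi'(t)}{16}.
\]
The $\Phi$-Sobolev inequality and the choice of $j$ now yield
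\[
\mathcal E\gtrsim\alpha4^{-j}q(t)\ge\alpha4^{-j}q(t_j)\ge\alpha q(t_0)\ge\alpha q(1/m).
\]
Together with~\eqref{eq:lower} and $\ell(a,1/m)\ge S(1/m)$, this gives $\alpha k_\Phi(m)\lesssim\mathcal E$. Take the infimum over $u$ and $m$.
\end{proof}

\begin{thebibliography}{CCSW22}
\small
\bibitem[AMTU01]{AMTU01} A.~Arnold, P.~Markowich, G.~Toscani, and A.~Unterreiter. On convex Sobolev inequalities and the rate of convergence to equilibrium for Fokker--Planck type equations. \emph{Comm. Partial Differential Equations}, 26, 2001.
\bibitem[BCR06]{BCR06} F.~Barthe, P.~Cattiaux, and C.~Roberto. Interpolated inequalities between exponential and Gaussian, Orlicz hypercontractivity and isoperimetry. \emph{Rev. Mat. Iberoam.}, 22, 2006.
\bibitem[BG99]{BG99} S.~Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163, 1999.
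\bibitem[BG10]{BG10} F.~Bolley and I.~Gentil. Phi-entropy inequalities and Fokker--Planck equations. arXiv:1002.4478, 2010.
\bibitem[BR03]{BR03} F.~Barthe and C.~Roberto. Sobolev inequalities for probability measures on the real line. \emph{Studia Math.}, 159, 2003.
\bibitem[Caf00]{Caf00} L.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.
\bibitem[CCSW22]{CCSW22} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{COLT}, 2022.
\bibitem[Cha04]{Cha04} D.~Chafa\"i. Entropies, convexity, and functional inequalities. \emph{J. Math. Kyoto Univ.}, 44, 2004.
\bibitem[Ehr84]{Ehr84} A.~Ehrhard. In\'egalit\'es isop\'erim\'etriques et int\'egrales de Dirichlet gaussiennes. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 17, 1984.
\bibitem[KKR93]{KKR93} O.~Kavian, G.~Kerkyacharian, and B.~Roynette. Quelques remarques sur l'ultracontractivit\'e. \emph{J. Funct. Anal.}, 111, 1993.
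\bibitem[KM12]{KM12} Y.-H.~Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 354, 2012.
\bibitem[KO24]{KO24} B.~Klartag and O.~Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.
\bibitem[KP23]{KP23} B.~Klartag and E.~Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.}, 32, 2023.
\bibitem[LO00]{LO00} R.~Lata\l a and K.~Oleszkiewicz. Between Sobolev and Poincar\'e. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1745, 2000.
\bibitem[LST21]{LST21} Y.~T.~Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.
\bibitem[LZ26]{LZ26} S.~Li and I.~Zadik. Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831, 2026.
\bibitem[Maz11]{Maz11} V.~Maz'ya. \emph{Sobolev Spaces with Applications to Elliptic Partial Differential Equations}. Springer, 2011.
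\bibitem[MW24]{MW24} S.~Mitra and A.~Wibisono. Fast convergence of $\Phi$-divergence along the Unadjusted Langevin Algorithm and Proximal Sampler. arXiv:2410.10699, 2024.
\bibitem[Pin09]{Pin09} I.~Pinelis. Optimal two-value zero-mean disintegration of zero-mean random variables. \emph{Electron. J. Probab.}, 14, 2009.
\bibitem[Rag16]{Rag16} M.~Raginsky. Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels. \emph{IEEE Trans. Inform. Theory}, 62, 2016.
\bibitem[VW19]{VW19} S.~Vempala and A.~Wibisono. Rapid convergence of the Unadjusted Langevin Algorithm: Isoperimetry suffices. In \emph{NeurIPS}, 2019.
\end{thebibliography}

\end{document}
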